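\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Cancellation Gives Universal Masks of Almost Linear Width\\ at Every Fixed Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal ticket should replace task-by-task pruning with a single mask. We ask for a mask that reproduces every sparse network of a given density, with all of its feature maps, when only the weights are changed. Known constructions route each weight of the task through neurons of its own. At constant density, a layer of width $n$ then costs $\Omega(n^2)$ neurons. We prove that, up to a factor $\log^2n$, this is unavoidable when paths do not cancel, at any depth, even to save one percent of the weights. With cancellation the cost almost disappears. For every fixed density $q\le1/2$, every $\varepsilon>0$ and all large $n$, we construct one mask with $O(\log(1/q))$ linear layers, width $n^{1+\varepsilon}$ and $O(qn^2\log(1/q))$ weights that realizes exactly every $n\times n$ layer with at most $qn^2$ nonzero weights. The construction lets many blocks of the layer share neurons, and uses Ruzsa--Szemer\'edi graphs to confine their interference to a small fixed set of entries. The result extends to deep convolutional networks and to feedforward networks of unknown architecture. It is asymptotic, and it concerns representation rather than training by gradient descent.
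\end{abstract}

\section{Introduction}

Pruning produces a sparse network for one task \cite{frankle}. To avoid repeating it for each new task, one looks for a universal ticket: a mask that is chosen once, after which only the weights are adapted. Such masks transfer between classification datasets \cite{morcos,chen}, but less well to detection and segmentation \cite{girish}. Li, Li, Qian and Wang \cite{li} trace this failure to the feature map. They show that pruning can damage the feature map while hardly changing the pooled output, and they improve transfer by adding a reconstruction loss.

Their work leaves open whether a single sparse mask can compete with task-specific pruning at all. We study this question with their criterion in its strictest form. The mask must reproduce the feature maps of \emph{every} network of density $q$. Such a mask can match the task-specific ticket on any dataset and under any loss, image-level or pixel-level.

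For one $n\times n$ layer, the problem is to write every matrix with $s=qn^2$ nonzero entries as a product of matrices whose supports are fixed in advance. One factor is not enough, since its support would have to contain every entry. With more factors, switching networks solve the problem \cite{valiant,thompson,dao}. They copy each input once for every weight that uses it and route the copies to the outputs. This takes at least $s$ neurons. The mask is sparse only inside a network that has quadratically more neurons than the one we wanted to prune.

There is a good reason to expect this blow-up. A path of a routing network carries one weight, and $s$ paths cannot be kept apart with few neurons. We turn this reasoning into a theorem. Our main result is that its conclusion is nevertheless false for networks with signed weights. The paths need not be kept apart, provided that their interference falls on a small set of entries that is known in advance. There it can be subtracted.

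The paper makes the following contributions.
\begin{itemize}
\item \textbf{Routing needs almost quadratically many neurons.} Let $q\le1/4$ be fixed. A universal mask that uses no cancellation and has at most $0.99n^2$ weights needs $\Omega(qn^2/\log^2n)$ neurons, whatever its depth (Theorem~\ref{th:lower}).

\item \textbf{Cancellation needs almost linearly many.} For fixed $q\le1/2$ and $n\to\infty$, there is a universal mask with $n^{1+o(1)}$ neurons and $O(qn^2\log(1/q))$ weights. It can have depth $O(\log(1/q))$ and width $n^{1+o(1)}$, or depth $n^{o(1)}$ and width $O(n)$ (Theorem~\ref{th:main}). The exponent of $n$ in the neuron count is optimal, and the weight count is optimal up to the factor $\log(1/q)$.

\item \textbf{The mask transfers to deep nonlinear networks.} At fixed density and large width, one mask reproduces all feature maps of all sparse versions of a given CNN (Corollary~\ref{cor:cnn}). With one more factor $\log(1/q)$, one mask simulates all feedforward networks with $n$ hidden neurons, $qn^2$ weights and a common activation function, however they are wired (Theorem~\ref{th:dag}).
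\end{itemize}
The weights for a task are computed from that task's own sparse network in expected polynomial time. We do not prove that gradient descent finds them, and the widths at which our bounds take effect are far beyond practice.

\section{Related Work}

\textbf{Universal Tickets.}
The transfer of tickets has mostly been studied by experiment \cite{morcos,chen,girish,li}, and fixed sparse topologies are compared in \cite{isakov}. Burkholz et al.\ \cite{burkholz} prove that random networks contain tickets that approximate a fixed basis of functions, so that only the last layer depends on the task. The size of their tickets is governed by the basis. We compare the universal mask with the task-specific tickets themselves.

\textbf{Universal Circuits and Switching Networks.}
Valiant's universal circuit \cite{valiant} simulates circuits with $s$ wires using $O(s\log s)$ gates. Bene\v{s} networks \cite{benes}, generalized connectors \cite{thompson} and connectors of bounded depth \cite{py} realize arbitrary connection patterns. The closest result for neural networks is the kaleidoscope hierarchy of Dao et al.\ \cite{dao}. For $s\ge n$ it represents every $s$-sparse matrix on a fixed mask with $O(s\log n)$ weights and as many neurons. All these constructions spend at least one neuron per weight of the task. We use them on small blocks only. Our lower bound adapts the rectangle argument for monotone linear circuits, which goes back to Nechiporuk (see \cite{js}). Coding was recently shown to beat routing in undirected multiple-unicast networks \cite{zll}, where the resource is edge capacity rather than the number of neurons.

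\textbf{Ruzsa--Szemer\'edi Graphs.}
Alon, Moitra and Sudakov \cite{ams} constructed nearly complete graphs that split into induced matchings of almost linear size. Induced matchings had been used by Birk, Linial and Meshulam \cite{blm} to share a communication channel. They also appear in coded caching \cite{std}, where cached data removes the interference. The two-step case of our Lemma~\ref{lem:paths} is essentially the geometric construction of \cite{ams}. We extend it to longer paths by the convexity argument familiar from \cite{behrend,alon,hesse}. To our knowledge, the use of these graphs to remove neurons from a fixed mask is new.

\section{Routing is not Sufficient for Narrow Universal Masks}

\subsection{Preliminary}

\textbf{Mask.} A mask is a directed acyclic graph with designated inputs, which have no incoming edges, and designated outputs, which have no outgoing edges. Its vertices are called neurons. Its \emph{size} is the number of edges. Given real edge weights $w$, let $T(w)_{ij}$ be the sum, over all paths from input $j$ to output $i$, of the product of the weights on the path. The mask \emph{realizes} a matrix $A$ if $T(w)=A$ for some $w$.

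\textbf{Layers and Branches.} A mask has \emph{depth} $L$ if its neurons form layers $V_0,\dots,V_L$, with inputs $V_0$, outputs $V_L$, and edges only from one layer to the next. Then $T(w)=W_L\cdots W_1$, where each $W_l$ has a prescribed support. The \emph{width} is $\max_l|V_l|$. The \emph{sum} of several masks, called \emph{branches}, is obtained by identifying their inputs and identifying their outputs. It computes the sum of their matrices.

\textbf{Universal Mask.} A mask with $n$ inputs and $n$ outputs is \emph{$q$-universal} if it realizes every real $n\times n$ matrix with at most $qn^2$ nonzero entries. It has at least $2n$ neurons. Since $T$ is a polynomial map, a dimension count shows that its size is at least $\lfloor qn^2\rfloor$. The dense layer is $q$-universal and has size $n^2$.

\textbf{Cancellation.} Weights $w$ are \emph{cancellation-free} if $T(w)_{ij}\ne0$ whenever some path from $j$ to $i$ has only nonzero weights. Nonnegative weights are cancellation-free. So is a routing, in which each nonzero entry has one active path and each zero entry has none.

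\subsection{Masks without Cancellation}

The following bound holds at every depth, and it applies even to masks that serve only half of the supports.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $1\le s\le n^2/4$ and $0<\eta\le1/2$. Consider a mask with $n$ inputs, $n$ outputs and size at most $(1-\eta)n^2$. Suppose that at least half of the $s$-element subsets of $[n]^2$ occur as the support of $T(w)$ for some cancellation-free $w$. Then the mask has at least $c\,\eta s/\log^2n$ neurons.
\end{theorem}

Thus, for fixed $q\le1/4$ and $\delta>0$, a cancellation-free universal mask with $n^{2-\delta}$ neurons has size at least $(1-o(1))n^2$. It saves essentially nothing over the dense layer, however small $q$ is. The proof is in Appendix~\ref{app:lower}.

\section{Method}

We now allow cancellation and state the main result.

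\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. For every $\varepsilon>0$ and every integer $r\ge2$ there are $\gamma>0$ and $n_0$ such that, whenever $n\ge n_0$ and $n^{-\gamma}\le q\le1/2$, there is a $q$-universal mask of size at most
\[
C\,r\,q^{1-1/r}\,n^2 .
\]
The mask is a sum of at most $n^{\varepsilon}$ branches, each of depth $4r+8$ and width at most $64n$. If $q$ and $r$ are fixed, then $n^{O(1/\log\log n)}$ branches suffice.
\end{theorem}

With $r=2$ we get depth $16$ and size $O(\sqrt q\,n^2)$. For fixed $q$, the choice $r=\lceil\log_2(1/q)\rceil+1$ gives size $O(qn^2\log(1/q))$. Side by side, the branches have width at most $64n^{1+\varepsilon}$. They can also be run one after another, with $n$ neurons carrying the input and $n$ neurons accumulating the output. This gives width $66n$ and depth $O(rn^\varepsilon)$, at the cost of $O(rn^{1+\varepsilon})$ further edges.

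The construction has three steps.

$i$) Permute rows and columns so that most nonzero entries lie in small blocks that are themselves sparse.

$ii$) Realize each sparse block by a small switching network.

$iii$) Let these networks share their neurons, and subtract the interference.

The first two steps are standard. The third one removes the quadratic cost.

\subsection{Spreading the Entries}

Cut an $n\times n$ matrix into $b\times b$ blocks. Call a block \emph{light} if it has at most $15b$ nonzero entries, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:spread}
Let $b\ge2$ divide $n$, and let $A$ have at most $n^2/b$ nonzero entries. Permute its rows and its columns independently and uniformly at random. With probability at least $3/5$, at least half of the nonzero entries lie in light blocks.
\end{lemma}

\subsection{A Mask for One Block}

\begin{lemma}\label{lem:block}
Let $r\ge2$, and let $K$ and $b$ be powers of two.
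\begin{enumerate}
\item[(a)] A mask of depth $2r$, width $K$ and size at most $4rK^{1+1/r}$ realizes every product of a $K\times K$ permutation matrix and a diagonal matrix.
\item[(b)] A mask of depth $4r$, width $16b$ and size at most $512\,r\,b^{1+1/r}$ realizes every light $b\times b$ block.
\end{enumerate}
\end{lemma}

Take $b\approx1/q$ and $p=n/b$. One copy of the mask in (b) for each of the $p^2$ blocks gives the number of weights that we want. It also gives about $p^2b\approx qn^2$ neurons per layer, in line with Theorem~\ref{th:lower}.

\subsection{Sharing Neurons}

A small example shows how to do better. Suppose that each block $(x,y)$ has rank one, so that one hidden neuron computes it. Let a single neuron serve both $(x,y)$ and $(y,x)$. It reads input groups $y$ and $x$, and writes to output groups $x$ and $y$. The unwanted terms fall in the blocks $(x,x)$ and $(y,y)$. After we do this for all pairs, all interference lies on the block diagonal, and one block-diagonal branch subtracts it. We have halved the width while adding only a fraction of about $1/p$ of the dense layer.

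The next theorem improves the factor $2$ to $p^{1-o(1)}$. It applies to an arbitrary block mask of any fixed depth.

\begin{theorem}\label{th:share}
Let $L,B,p\ge2$ be integers, and put
\[
\alpha=\frac{\ln(5L)}{\ln B},\qquad \beta=\frac1{8L^2B^4\ln B}.
\]
Let $\mathcal G$ be a mask with $b$ inputs, $b$ outputs, depth $L$, width $h$ and size $E$. There is a mask of size at most
\[
Ep^2+8b^2p^{2-\beta}+Lpb
\]
that realizes every $p\times p$ block matrix whose blocks are all realized by $\mathcal G$. It is a sum of at most $5Lp^\alpha+1$ branches, each of depth $L$ and width at most $2ph$.
\end{theorem}

For fixed $\mathcal G$, the $p^2$ independently weighted copies therefore fit on $p^{1+o(1)}$ neurons, with the same depth and only a factor $1+o(1)$ more weights. The proof is in Appendix~\ref{app:share}.

\subsection{Setting the Weights}

One round of the three steps handles half of the nonzero entries. The remainder is sparser, so the next round can use larger blocks and fewer weights. Algorithm~\ref{alg} gives the procedure. The block sizes $b_j$, the number of rounds $J$ and the mask depend only on $n,q,r,\varepsilon$. They are specified in Appendix~\ref{app:main}, which proves Lemmas~\ref{lem:spread} and~\ref{lem:block} and Theorem~\ref{th:main}.

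\begin{algorithm}[ht]
\caption{Weights of the universal mask for one layer}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input} A matrix $A$ with at most $qn^2$ nonzero entries
\FOR{$j=0$ \textbf{to} $J-1$}
\STATE Draw permutation matrices $P,Q$ until at least half of the nonzero entries of $PAQ$ lie in light $b_j\times b_j$ blocks
\STATE Let $A_j$ be $PAQ$ with its heavy blocks set to zero
\STATE Realize $A_j$ on the branches of round $j$, by Lemma~\ref{lem:block}(b) and Theorem~\ref{th:share}
\STATE Set the permutation masks before and after these branches to $Q^{-1}$ and $P^{-1}$
\STATE $A\leftarrow A-P^{-1}A_jQ^{-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Transfer to Deep Networks}

The added neurons in this section are linear. If only ReLU neurons are available, each can be replaced by two, using $z=\max(z,0)-\max(-z,0)$. This at most doubles the number of neurons and quadruples the number of weights.

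\subsection{Convolutional Networks}

\begin{corollary}\label{cor:cnn}
Fix $q\in(0,1/2]$, $\varepsilon>0$ and a number $\kappa$ of kernel positions, and let $m$ be large. Fix any CNN architecture whose convolutions have $\kappa$ kernel positions and at most $m$ input and output channels. Each convolution can be replaced by a fixed masked stack of $O(\log(\kappa/q))$ linear convolutions, with at most $m^{1+\varepsilon}$ channels and $O(q\kappa m^2\log(\kappa/q))$ weights, so that the following holds. For every setting of the original network with at most $q\kappa m^2$ nonzero weights per convolution, some setting of the new network reproduces all of its feature maps on all inputs.
\end{corollary}

\begin{proof}
A first convolution, with $\kappa m$ weights, forms the $\kappa$ shifted copies of every channel. It uses the padding and stride of the original convolution. What remains is a $1\times1$ convolution. Padded to a square of side $n=\kappa m$, its matrix has density at most $q/\kappa$. Apply Theorem~\ref{th:main} with $\varepsilon/2$ and $r=\lceil\log_2(\kappa/q)\rceil+1$, and read each layer as a $1\times1$ convolution. Put the biases in the last layer. The stack equals the original convolution as a map, and the rest of the network is unchanged.
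\end{proof}

At the level of representation, image-level and pixel-level tasks are thus served by the same mask. Its overhead in weights depends on neither the number of tasks nor the width.

\subsection{Networks of Unknown Architecture}

The tasks need not share an architecture. Fix an activation function $\sigma$. In a \emph{feedforward network}, the hidden neurons are ordered, and each applies $\sigma$ to an affine function of the inputs and the earlier hidden neurons. The outputs are affine functions of the inputs and all hidden neurons. This allows any depth and any skip connections.

\begin{theorem}\label{th:dag}
Fix $q\in(0,1/4]$ and $\varepsilon>0$, let $n$ be large, and fix the numbers of inputs and outputs, each at most $n$. There is one acyclic network of $\sigma$-neurons and linear neurons, with at most $n^{1+\varepsilon}$ neurons and $O(qn^2\log^2(1/q))$ edges, with the following property. By choice of its weights and biases, it computes exactly the function of any feedforward network with $n$ hidden neurons and at most $qn^2$ nonzero weights.
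\end{theorem}

For the same class, Valiant's construction uses on the order of $qn^2\log n$ neurons and edges. The proof is in Appendix~\ref{app:dag}.

\section{Conclusion}

At every fixed density, one sparse mask can represent all task-specific tickets with almost linearly many neurons. Cancellation is essential for this, because without it the number of neurons must be almost quadratic.

Three questions remain. First, we do not know whether $O(n)$ neurons suffice in total. Our way of sharing cannot reach this, by the remark at the end of Appendix~\ref{app:share}. Second, our exponent $\gamma$ is tiny, so we do not cover densities such as $n^{-1/2}$, or realistic widths. Third, it is open whether fine-tuning from pretrained values can find the cancelling weights.

\begin{thebibliography}{99}
\bibitem{alon} N.~Alon. Testing subgraphs in large graphs. \emph{Random Structures \& Algorithms} 21, 2002.
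\bibitem{ams} N.~Alon, A.~Moitra, B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.} 15, 2013.
\bibitem{behrend} F.~Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci.} 32, 1946.
\bibitem{benes} V.~Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{blm} Y.~Birk, N.~Linial, R.~Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. \emph{IEEE Trans. Inf. Theory} 39, 1993.
\bibitem{burkholz} R.~Burkholz, N.~Laha, R.~Mukherjee, A.~Gotovos. On the existence of universal lottery tickets. \emph{ICLR}, 2022.
\bibitem{chen} T.~Chen et al. The lottery tickets hypothesis for supervised and self-supervised pre-training in computer vision models. \emph{CVPR}, 2021.
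\bibitem{dao} T.~Dao et al. Kaleidoscope: an efficient, learnable representation for all structured linear maps. \emph{ICLR}, 2020.
\bibitem{frankle} J.~Frankle, M.~Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. \emph{ICLR}, 2019.
\bibitem{girish} S.~Girish et al. The lottery ticket hypothesis for object recognition. \emph{CVPR}, 2021.
\bibitem{hesse} W.~Hesse. Directed graphs requiring large numbers of shortcuts. \emph{SODA}, 2003.
\bibitem{isakov} M.~Isakov, M.~Kinsy. NeuroFabric: identifying ideal topologies for training a priori sparse networks. arXiv:2002.08339, 2020.
\bibitem{js} S.~Jukna, I.~Sergeev. Complexity of linear Boolean operators. \emph{Found. Trends Theor. Comput. Sci.} 9, 2013.
\bibitem{li} R.~Li, B.~Li, Q.~Qian, L.~Wang. Reconstruction task finds universal winning tickets. arXiv:2202.11484, 2022.
\bibitem{morcos} A.~Morcos, H.~Yu, M.~Paganini, Y.~Tian. One ticket to win them all: generalizing lottery ticket initializations across datasets and optimizers. \emph{NeurIPS}, 2019.
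\bibitem{py} N.~Pippenger, A.~Yao. Rearrangeable networks with limited depth. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.
\bibitem{rs} I.~Ruzsa, E.~Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 1978.
\bibitem{std} K.~Shanmugam, A.~Tulino, A.~Dimakis. Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs. \emph{ISIT}, 2017.
\bibitem{thompson} C.~Thompson. Generalized connection networks for parallel processor intercommunication. \emph{IEEE Trans. Comput.} 27, 1978.
\bibitem{valiant} L.~Valiant. Universal circuits (preliminary report). \emph{STOC}, 1976.
\bibitem{zll} X.~Zhang, B.~Li, Z.~Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

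Let $k=\lceil\log_2n\rceil\ge2$. A uniformly random $s$-subset of $[n]^2$ contains a full $k\times k$ rectangle with probability at most
\[
\binom nk^2\Big(\frac s{n^2}\Big)^{k^2}\le\frac{n^{2k}4^{-k^2}}{k!^2}\le\frac14 .
\]
So at least a quarter of the $s$-subsets contain no such rectangle and have a cancellation-free realization. We show that each of them has a short description.

Fix such a set $S$ and its weights. Call a path \emph{active} if all its weights are nonzero, and allow paths of length zero. For a neuron $v$, let $I(v)$ be the set of inputs with an active path to $v$. Let $O(v)$ be the set of outputs with an active path from $v$. There is no cancellation, so $O(v)\times I(v)\subseteq S$. Hence $|I(v)|<k$ or $|O(v)|<k$.

Call $v$ \emph{early} if it is not an output and $|I(v)|<k$. Call it \emph{late} otherwise. Inputs are early, outputs are late, and every late neuron has $|O(v)|<k$. Label each neuron by its type, together with $I(v)$ if it is early and $O(v)$ if it is late. A neuron has at most $2n^k$ possible labels.

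Let $(i,j)\in S$. Some active path leads from $j$ to $i$, and it contains an edge $u\to v$ with $u$ early and $v$ late. For this edge,
\[
(i,j)\in O(v)\times I(u)\subseteq S .
\]
The rectangle is determined by the edge and the labels. Therefore $S$ is determined by the labels and a set of at most $s$ edges.

Let $M$ be the number of neurons, and let $N=\lfloor(1-\eta)n^2\rfloor$. Since $N\ge2s$, the mask has at most $(s+1)\binom Ns$ sets of at most $s$ edges. It follows that
\[
\frac14\le(2n^k)^M(s+1)\frac{\binom Ns}{\binom{n^2}s}\le(2n^k)^M(s+1)e^{-\eta s}.
\]
Taking logarithms gives $\eta s\le M\ln(2n^k)+\ln(4s+4)=O(M\log^2n)$. \qed

\section{Proof of Theorem~\ref{th:share}}\label{app:share}

We first build a layered graph that tells each block which neurons to use.

\begin{lemma}\label{lem:paths}
Let $L,B,p,\alpha,\beta$ be as in Theorem~\ref{th:share}. There are a set $Z\subseteq[p]^2$ with $|Z|\le8p^{2-\beta}$ and a layered graph $H$ with layers $N_0=[p],N_1,\dots,N_{L-1},N_L=[p]$ such that:
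\begin{enumerate}
\item[(a)] $H$ is an edge-disjoint union of paths $\pi_{xy}$, one for each $(x,y)\notin Z$, where $\pi_{xy}$ leads from $y\in N_0$ to $x\in N_L$.
\item[(b)] For $(x,y)\notin Z$, the path $\pi_{xy}$ is the only path from $y$ to $x$ in $H$.
\item[(c)] The nodes of the inner layers are colored with at most $5Lp^\alpha$ colors. Adjacent inner nodes have the same color, and each layer has at most $2p$ nodes of each color.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The set $Z$.} Let $d=\lceil\log_Bp\rceil$, so that $B^{d-1}<p\le B^d$. Put $B_1=\lceil p/B^{d-1}\rceil\le B$ and $B_2=\dots=B_d=B$. The box
\[
X=\prod_{i=1}^d\{0,\dots,B_i-1\}
\]
has between $p$ and $2p$ points. Identify $[p]$ with a subset of $X$. Let $\mu$ be the mean of the squared Euclidean distance $\|x-y\|^2$ for independent uniform $x,y\in X$. Define
\[
Z=\Big\{(x,y)\in[p]^2:\ \big|\,\|x-y\|^2-\mu\,\big|>\frac d{4L}\Big\}.
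\]
For uniform $x,y\in X$, the squared distance is a sum of $d$ independent variables with values in $[0,B^2]$. Hoeffding's inequality and $d\ge\ln p/\ln B$ give
\[
|Z|\le|X|^2\cdot2\exp\Big(-\frac d{8L^2B^4}\Big)\le8p^{2-\beta}.
\]

\emph{Colors.} The number of $u\in\mathbb Z^d$ with $\|u\|^2\le d$ is at most
\[
\sum_{u\in\mathbb Z^d}e^{(d-\|u\|^2)/2}=\Big(e^{1/2}\sum_{a\in\mathbb Z}e^{-a^2/2}\Big)^d\le5^d .
\]
Greedy coloring therefore gives a map $\chi_0:X-X\to[5^d]$ under which distinct vectors at squared distance at most $d$ have different values. Put $\chi(u)=(\chi_0(u),\,u\bmod L)$. Since $5L=B^\alpha$, the number of colors is at most $(5L)^d=5L\cdot B^{\alpha(d-1)}\le5Lp^\alpha$.

\emph{The graph.} A node $y$ of $N_0$ or $N_L$ has \emph{position} $Ly$. A node of an inner layer is a pair consisting of a position and a color. For $(x,y)\notin Z$ and $u=x-y$, let $\pi_{xy}$ pass through
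\[
\big(Ly+lu,\ \chi(u)\big)\in N_l,\qquad 0<l<L .
\]
Let $H$ be the union of these paths. Every edge of $\pi_{xy}$ changes the position by $u$.

\emph{Property (a).} The positions of the two ends of an edge determine $u$. Together with the layer, they then determine $y$ and $x=y+u$. So every edge lies on exactly one of the paths.

\emph{Property (c).} Adjacent inner nodes have the same color by construction. The $i$th coordinate of the position $Ly+lu=(L-l)y+lx$ lies in $\{0,\dots,L(B_i-1)\}$. Its residue modulo $L$ is determined by $l$ and the color. This leaves at most $B_i$ values. Hence a layer has at most $|X|\le2p$ nodes of one color.

\emph{Property (b).} Let $(x,y)\notin Z$ and $u=x-y$. Take any path from $y$ to $x$ in $H$, and let $u_1,\dots,u_L$ be its changes of position. Then $\sum_lu_l=Lu$. Each $u_l$ is the difference of a pair outside $Z$, so $\|u_l\|^2\le\mu+d/(4L)$. Also $\|u\|^2\ge\mu-d/(4L)$. Hence
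\[
\sum_{l=1}^L\|u_l-u\|^2=\sum_{l=1}^L\|u_l\|^2-L\|u\|^2\le\frac d2 ,
\]
and so
\[
\|u_l-u_{l+1}\|^2\le2\|u_l-u\|^2+2\|u_{l+1}-u\|^2\le d .
\]
Edges $l$ and $l+1$ meet at an inner node, so $\chi(u_l)=\chi(u_{l+1})$. By the choice of $\chi_0$, this forces $u_l=u_{l+1}$. All the $u_l$ are therefore equal to $u$. The path has the same positions and color as $\pi_{xy}$, so it is $\pi_{xy}$.
\end{proof}

\textbf{Proof of Theorem~\ref{th:share}.}
Let $V_0,\dots,V_L$ be the layers of $\mathcal G$. Layer $l$ of the new mask is $N_l\times V_l$. We join $(z,v)$ to $(z',v')$ when $z\to z'$ is an edge of $H$ and $v\to v'$ is an edge of $\mathcal G$. By (a), there are $E(p^2-|Z|)$ such edges. By (c), they form one branch for each color, of width at most $2ph$.

We add one \emph{correction branch}. Its first $L-1$ layers carry the $pb$ inputs along disjoint paths. Its last layer joins the carried group $y$ completely to the output group $x$, for every $(x,y)\in Z$. This branch has width $pb$ and size $(L-1)pb+b^2|Z|$. The stated bounds follow, and the mask does not depend on the target.

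Now let the target have blocks $A_{xy}$. For $(x,y)\notin Z$, write $A_{xy}=W^{xy}_L\cdots W^{xy}_1$ with factors supported on the layers of $\mathcal G$. Put the matrix $W^{xy}_l$ on the copy of layer $l$ that lies over the $l$th edge of $\pi_{xy}$. By (a), no weight is assigned twice.

Let $F$ be the matrix computed without the correction branch. Its block $F_{xy}$ is the sum, over all paths from $y$ to $x$ in $H$, of the product of the matrices along the path. By (b), $F_{xy}=A_{xy}$ for every $(x,y)\notin Z$. In the correction branch, give the carrying edges weight $1$, and give each block $(x,y)\in Z$ of the last layer the value $A_{xy}-F_{xy}$. The whole mask then computes $A$. \qed

\medskip
\textbf{Remark.} Properties (a) and (b) cannot hold with $|Z|\le p^2/2$ and only $O(p)$ nodes in some inner layer. Suppose that distinct paths $\pi_{xy}$ and $\pi_{x'y'}$ meet at an inner node. Splicing them gives a path from $y'$ to $x$ that uses edges of both, so $(x,y')\in Z$. The pairs through one node thus form an induced matching in the bipartite graph $[p]^2\setminus Z$. By the Ruzsa--Szemer\'edi theorem \cite{rs}, a graph on $2p$ vertices whose edges split into $O(p)$ induced matchings has $o(p^2)$ edges. This limits our method only. It is not a lower bound for general masks.

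\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\textbf{Proof of Lemma~\ref{lem:spread}.}
Fix a nonzero entry. At most $2b-1$ entries of its block lie in its own row or column. A nonzero entry in a different row and a different column lands in the same block with probability $\big(\frac{b-1}{n-1}\big)^2\le b^2/n^2$. So the expected number of nonzero entries in the block is at most $2b+b=3b$. By Markov's inequality, the block is heavy with probability at most $1/5$. The expected fraction of nonzero entries in heavy blocks is therefore at most $1/5$, and this fraction exceeds $1/2$ with probability at most $2/5$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:block}.}
The constructions are classical \cite{benes,thompson}, and we include them for completeness. Write $K=\lambda_1\cdots\lambda_r$, where each $\lambda_t\ge1$ is a power of two with $\lambda_t\le2K^{1/r}$. Write the numbers $0,\dots,K-1$ in this mixed radix, with digit $1$ least significant. A \emph{layer of type $t$} joins all pairs of numbers that agree outside digit $t$. It has $K\lambda_t\le2K^{1+1/r}$ edges.

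(a) Use layers of types $1,\dots,r,r,\dots,1$. We show by induction on the number of digits that every permutation can be routed on disjoint paths. With one digit, the layers are complete and the claim is clear. In general, group the numbers that agree outside digit $1$. The permutation defines a $\lambda_1$-regular bipartite multigraph between input groups and output groups. By K\H{o}nig's theorem, it splits into $\lambda_1$ perfect matchings. The first layer sets digit $1$ of each signal to the index of its matching. For each value of that digit, the middle layers route the matching by induction. The last layer sets digit $1$ to its final value. Put the diagonal factor on the first edges of the paths, weight $1$ on their other edges, and weight $0$ elsewhere.

(b) Let $K=16b$, and index rows and columns from $0$. List the nonzero entries of the block $A$. Add entries of value zero so that every row and every column occurs and the list has exactly $K$ items. Positions may repeat. Sort the list by column, and let $\varphi(a)$ be the column of item $a$. Then $\varphi(a+1)-\varphi(a)\in\{0,1\}$. Let $R$ be the $K\times b$ matrix with $(R\xi)_a=\xi_{\varphi(a)}$. Sorting by row gives a matrix $R'$ of the same kind, and
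\[
A=(R')^{\top}\,\Pi\,R ,
\]
where $\Pi$ multiplies each item by its value and changes the column order into the row order. Part (a) realizes $\Pi$.

We realize $R$ on layers of types $r,\dots,1$, with inputs $0,\dots,b-1$. For each output $a$, follow the unique path from input $\varphi(a)$ to $a$. After the layers of types $r,\dots,t+1$, it is at the number whose digits above $t$ are those of $a$ and whose other digits are those of $\varphi(a)$. Suppose that the paths for $a$ and $a'$ meet there, and put $\Lambda=\lambda_1\cdots\lambda_t$. Then
\[
|\varphi(a)-\varphi(a')|\le|a-a'|<\Lambda
\qquad\text{and}\qquad
\varphi(a)\equiv\varphi(a')\pmod\Lambda ,
\]
so $\varphi(a)=\varphi(a')$. Thus all paths through one neuron start at the same input. At each visited neuron other than an input, give weight $1$ to one incoming path edge. Give weight $0$ to all remaining edges. This realizes $R$, and the reversed mask realizes $(R')^\top$.

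In total there are $4r$ layers and at most $8r(16b)^{1+1/r}\le512\,r\,b^{1+1/r}$ edges. \qed

\medskip
\textbf{Proof of Theorem~\ref{th:main}.}
\emph{Parameters.} We may assume that $\varepsilon\le1/4$. Let $L=4r$ and $B=\lceil(5L)^{2/\varepsilon}\rceil$, and take $\alpha,\beta$ from Theorem~\ref{th:share}. Then $\alpha\le\varepsilon/2$. Put $\gamma=\beta/4$, which is less than $1/8$.

Let $\bar n$ be the power of two with $n\le\bar n<2n$. We pad the target with zeros to side $\bar n$, and delete the extra inputs and outputs at the end. Let $b_0$ be the power of two with $1/(2q)<b_0\le1/q$, so that $b_0\ge2$. Put
\[
J=2\log_2\bar n+1,\qquad j^*=\lceil2\log_2J\rceil,\qquad b_j=b_0\,2^{\min(j,j^*)},\qquad p_j=\bar n/b_j .
\]
For large $n$ we have $b_j\le2J^2n^\gamma\le\sqrt n$. So $p_j$ is an integer and $p_j\ge\sqrt n$.

\emph{The mask.} For each round $j=0,\dots,J-1$, apply Theorem~\ref{th:share} with $p=p_j$ to the mask of Lemma~\ref{lem:block}(b) with $b=b_j$. Before and after each resulting branch, attach its own copy of the mask of Lemma~\ref{lem:block}(a) with $K=\bar n$ and two digits. Each such copy has depth $4$ and size at most $8\bar n^{3/2}$. The universal mask is the sum of all these extended branches.

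Each branch has depth $4r+8$ and width at most $2p_j\cdot16b_j=32\bar n\le64n$. The number of branches is at most $J(5L\bar n^\alpha+1)$, which is at most $n^\varepsilon$ for large $n$.

\emph{Universality.} We run Algorithm~\ref{alg}. We claim that before round $j$ the remaining matrix has at most $\bar n^2/(b_02^j)$ nonzero entries. This holds for $j=0$, because $q\le1/b_0$. If it holds for $j$, then the number is at most $\bar n^2/b_j$, and Lemma~\ref{lem:spread} provides $P$ and $Q$. All blocks of $A_j$ are light, so the branches of round $j$ together realize $P^{-1}A_jQ^{-1}$. Subtracting this matrix deletes at least half of the nonzero entries and creates none. This proves the claim for $j+1$. Since $2^J>\bar n^2$, nothing remains after $J$ rounds. The rounds therefore add up to the target.

\emph{Size.} The terms $Ep^2$ of Theorem~\ref{th:share} add up to at most
\[
512\,r\,\bar n^2\sum_{j<J}b_j^{-(1-1/r)}
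\le512\,r\,\bar n^2\,b_0^{-(1-1/r)}\Big(\sum_{j\ge0}2^{-j/2}+J\,2^{-j^*/2}\Big).
\]
Here we used $1-1/r\ge1/2$. The bracket is less than $5$, and $b_0^{-(1-1/r)}\le2q^{1-1/r}$. So the sum is at most an absolute constant times $r\,q^{1-1/r}n^2$. The correction branches and the permutation masks have at most
\begin{equation}\label{eq:rest}
J\big(8\bar n^2n^{-\beta/2}+L\bar n\big)+16\,n^{1/4}\bar n^{3/2}
\end{equation}
edges. For large $n$ this is at most $n^{2-\gamma}\le qn^2$. The size bound follows.

\emph{Fixed $q$ and $r$.} Theorem~\ref{th:share} holds for every $B$, so we may instead take $B=\lceil(\ln n)^{1/5}\rceil$. Then $\alpha=O(1/\log\log n)$, and there are $n^{O(1/\log\log n)}$ branches. Also $\beta\ln n\ge(\ln n)^{1/6}$ for large $n$. Hence \eqref{eq:rest} is $o(n^2)$, which is eventually at most $qn^2$. \qed

\medskip
For fixed $r$ and $\varepsilon$, every step above is efficient. The mask needs only a greedy coloring of a set of polynomial size. The weights need sorting, bipartite matchings, matrix products, and an expected constant number of random permutations per round.

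\section{Proof of Theorem~\ref{th:dag}}\label{app:dag}

Let $\bar n$ be the power of two with $2n\le\bar n<4n$. The universal network has $\bar n$ ordered $\sigma$-neurons, which we call \emph{slots}. Throughout, we apply Theorem~\ref{th:main} with $\varepsilon/2$ and $r=\lceil\log_2(1/q)\rceil+1$. For large side $\ell$ and density $q'\in[q,1/2]$, it gives a mask with $O(rq'\ell^2)$ edges and $O(r\ell^{1+\varepsilon/2})$ neurons.

\emph{The network.} Consider each dyadic interval of slots whose two halves have length $\ell\ge4qn$. Connect its first half to its second half by a $q'$-universal mask, where $q'=2qn/\ell$. Since $\ell<2n$, we have $q'\in[q,1/2]$. Also join each slot directly to all later slots at distance less than $8qn$. Finally, use two $q$-universal masks of side $5n$, with unused terminals deleted. One leads from the inputs to the slots. The other leads from the inputs and slots to the outputs. All connections go forward, so the network is acyclic.

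At scale $\ell$ there are $\bar n/(2\ell)$ masks. Together they have $O(rqn^2)$ edges and $O(rn^{1+\varepsilon/2})$ neurons. There are at most $r$ scales. The direct edges number $O(qn^2)$, and the last two masks cost as much as one scale. In total we have $O(r^2qn^2)$ edges and, for large $n$, at most $n^{1+\varepsilon}$ neurons.

\emph{Placing a task.} Let hidden neuron $i$ of the task have $\delta_i\le n$ nonzero weights coming from other hidden neurons. In order, give neuron $i$ a run of $1+\lfloor\delta_i/(qn)\rfloor$ consecutive slots, and place it in the last slot of its run. Since $\sum_i\delta_i\le qn^2$, this uses at most $2n$ slots. Each run has length at most $1+1/q$, and $\delta_i$ is at most $qn$ times the length of run $i$. The hidden weights of the task now form a strictly lower triangular matrix indexed by slots. Its rows and columns at unoccupied slots are zero.

Take an interval of $\ell\ge4qn$ slots. For large $n$, the runs that end in it have total length at most $\ell+1/q\le2\ell$. So its rows contain at most $2qn\ell=q'\ell^2$ nonzero entries. Each dyadic mask can therefore realize its block of the matrix.

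Any two slots lie in opposite halves of exactly one dyadic interval. If the halves have length at least $4qn$, the mask of that interval supplies the weight between the two slots. Otherwise the slots are at distance less than $8qn$, and the direct edge supplies it. All other direct edges get weight $0$. The input and output matrices each have at most $qn^2$ nonzero entries, so the last two masks realize them. Copy the biases of the task. By induction along the order, every occupied slot computes the value of its hidden neuron, and so the outputs agree. \qed

\end{document}
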